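# Which delays guarantee convergence of the Sakawa-Shindo algorithm? An exact answer for analytic problems with strongly convex control cost and polytopic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Sakawa-Shindo algorithm of Katz, Calà Campana and Giordano treats optimal control problems with discrete state delays. Its known guarantees are termination in $O(1/\eta)$ iterations at tolerance $\eta$ and optimality along subsequences. We determine the delays and horizons for which the whole control sequence must converge, assuming analytic data, a polytopic control set, a Hamiltonian strongly convex in the control and a sufficiently large penalty. The answer depends on the set of times reached from the endpoints of the horizon by adding and subtracting delays without leaving the horizon. If this set is finite, every sequence converges uniformly to a Pontryagin extremal, and $O(\eta^{-\alpha})$ iterations suffice for some $\alpha<1/2$. If it is infinite, there is a problem with autonomous polynomial dynamics and cost, and an entire initial history, whose iterates fail to converge even weakly for a nonempty open set of initial controls.

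## I. Introduction

Iterative methods based on the Pontryagin Minimum Principle (PMP) usually come with a proof that the cost decreases, and less often with a proof that the controls converge. The algorithm of Sakawa and Shindo [1], analysed further by Bonnans [2], is an example. Katz, Calà Campana and Giordano [3] extended it to systems with finitely many state delays, under the name ESSA. For a large enough penalty, they prove termination in $O(1/\eta)$ iterations and asymptotic first-order optimality. They also obtain a subsequence with a first-order optimal limit, either on a fixed grid or, for control-affine problems with quadratic control cost, in the weak topology.

More is known without delays. Convergence results for convex problems appear in [4], [5], and [6] reports $L^1$ convergence for a variant with a different penalty term. Strong cluster points of a splitting method for nonconvex problems are obtained in [7]. For analytic problems without control constraints, Łojasiewicz-Simon inequalities give convergence of monotonic schemes [8] and of gradient flows [9].

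Here we settle the question of whole-sequence convergence of ESSA (Sections II and III) for analytic data, a polytopic control set, a Hamiltonian strongly convex in the control and a large enough penalty. The deciding object is the orbit of the endpoints of the horizon under the delays. In Section IV we prove that a finite orbit gives uniform convergence at a power rate and lowers the termination exponent from $1$ to less than $1/2$. The cost functional need not be convex, and extremals need not be isolated. In Section V we show that every infinite orbit admits a problem of the same class on which ESSA does not converge. For two delays, convergence is thus guaranteed exactly when $h_1/h_2$ is rational or the horizon is shorter than $h_1+h_2$. Section VI applies the results to an epidemic model from [3].

We borrow several ideas. Finite and infinite boundary orbits, and the loss of smoothness caused by incommensurable shifts, come from the theory of differential-difference equations [10], [11]. Stacking subintervals to remove delays is due to Guinn [12], and bounds on switchings of piecewise analytic fields are due to Sussmann [13]. Our reduction to finite dimension follows the strategy of Simon [14]. The role of gradient inequalities in descent methods is explained in [15], [16], and [15] also discusses smooth, nonanalytic examples of nonconvergence. In Section V, the flat functions that such examples need are produced from analytic data by the delays and the control bounds.

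**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $a_+=\max\{a,0\}$. The letter $M$ denotes positive constants that may change between occurrences. Unless stated otherwise, they depend only on the problem and the penalty. *Definable* means globally subanalytic. Definable sets are subanalytic, include the graphs of analytic functions restricted to compact boxes, and are closed under Boolean operations and projections [17].

## II. The Delayed Control Problem

Fix $t_0<T$ and delays $0=h_0<h_1<\dots<h_k=h$. Let $U\subset\mathbb R^m$ be compact and convex, and let $\mathcal U$ be the set of measurable maps $[t_0,T]\to U$, with the $L^2$ topology. Put $\mathrm X(t)=(x(t-h_0),\dots,x(t-h_k))$, where $x(t)\in\mathbb R^n$. Given a continuous history $\phi$, we minimise
$$J(u)=\int_{t_0}^T\ell(t,\mathrm X(t),u(t))\,dt\tag{1}$$
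over $u\in\mathcal U$, subject to
$$\dot x(t)=f(t,\mathrm X(t),u(t)),\qquad x(t_0+s)=\phi(s),\quad s\in[-h,0].\tag{2}$$

The next two assumptions hold throughout.

**Assumption 1.** The functions $f,\ell$ are measurable in $t$ and $C^2$ in $(\mathrm X,u)$. For $u\in U$, they and their derivatives of order at most two in $(\mathrm X,u)$ are bounded by $\mu(t)(1+|\mathrm X|)$, where $1\le\mu\in L^2$.

**Assumption 2.** For some $r>0$, the Hamiltonian $H=\ell+\lambda^\top f$ satisfies $H_{uu}\succeq rI$ for all $(t,\mathrm X,u,\lambda)$.

These are the assumptions of [3], with a positive lower bound on $H_{uu}$ as in [3, Proposition 5]. Since $\lambda$ is arbitrary, Assumption 2 forces $f_{uu}=0$. Hence $f=f_0(t,\mathrm X)+G(t,\mathrm X)u$.

The co-state of a control solves
$$\dot\lambda(t)=-\sum_{j:\,t+h_j\le T}H_{x_j}(\cdot,\mathrm X,u,\lambda)^\top\big|_{t+h_j},\qquad\lambda(T)=0.\tag{3}$$
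By [3, Propositions 2 and 3], the state $x^u$ and co-state $\lambda^u$ are well defined and bounded uniformly in $u\in\mathcal U$. Fix a closed ball $\mathcal K$ containing every $\mathrm X^u(t)$. The following assumption is imposed only where stated.

**Assumption 3.** The set $U$ is a polytope, $\phi$ is analytic near $[-h,0]$, and $f,\ell$ are analytic near $[t_0,T]\times\mathcal K\times U$.

**Remark 1.** Polynomial data are allowed whenever the states are uniformly bounded. Replace $\mathrm X$ in $f,\ell$ by $\pi(\mathrm X)$, with $\pi$ smooth, compactly supported and equal to the identity near $\mathcal K$. This enforces Assumption 1, preserves Assumptions 2 and 3, and changes no state, co-state or iterate. A polynomial terminal cost can be moved into $\ell$ by differentiating it along (2), as in [3, Remark 1]. The added term is affine in $u$.

The *orbit* $\mathcal O$ is the smallest subset of $[t_0,T]$ that contains $t_0$ and $T$ and, together with any $s$, contains every $s\pm h_j$ lying in $[t_0,T]$. A *gap* is a connected component of $[t_0,T]\setminus\overline{\mathcal O}$.

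**Proposition 1.**

1. A translate of a gap by $\pm h_j$ is either a gap or disjoint from $[t_0,T]$.
2. All but finitely many points of $\mathcal O$ are accumulated by $\mathcal O$ from both sides.
3. The orbit is finite if all ratios $h_j/h_1$ are rational. For $k=2$, it is finite if and only if $h_1/h_2\in\mathbb Q$ or $T-t_0<h_1+h_2$.

*Proof.* 1) The translate contains no point of $\mathcal O$, since shifting back would put such a point in the gap. In particular it contains neither $t_0$ nor $T$. If it meets $[t_0,T]$, it therefore lies in a gap, and the reverse shift gives equality.

2) An exceptional point $s\in\mathcal O\cap(t_0,T)$ is an endpoint of a gap. Follow a shortest chain of shifts from $s$ to $\{t_0,T\}$, stopping one step early. By 1), the gap is carried to one of the at most $4k$ gaps having some $t_0+h_j$ or $T-h_j$ as an endpoint. Only finitely many gaps have the same length as one of these.

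3) If all $h_j\in h_*\mathbb Z$, then $\mathcal O\subset\{t_0,T\}+h_*\mathbb Z$. Now let $k=2$ and $h_1/h_2\notin\mathbb Q$. Modulo $h_1+h_2$, each shift is the irrational rotation by $\pm h_1$. If $T-t_0\ge h_1+h_2$, the shifts $+h_1$ and $-h_2$ realise the infinite rotation orbit of $t_0$ in $[t_0,t_0+h_1+h_2)$. Otherwise $[t_0,T]$ embeds in the circle and misses an open arc. Both half-orbits of any point enter this arc, so $\mathcal O$ is finite. ∎

## III. The ESSA Iteration

Choose $u^0\in\mathcal U$ and a diagonal matrix $C\succ0$. Iteration $i$ of ESSA [3] has three steps.

**Step 1:** Compute the co-state $\lambda^{i-1}$ of $u^{i-1}$.

**Step 2:** Obtain $(x^i,u^i)$ by solving (2) together with
$$u^i(t)=\operatorname*{argmin}_{v\in U}\Big\{H(t,\mathrm X^i(t),v,\lambda^{i-1}(t))+|v-u^{i-1}(t)|_C^2\Big\},\tag{4}$$
where $|v|_C^2=v^\top Cv$.

**Step 3:** With $\delta_i=\|u^i-u^{i-1}\|$, stop if $\delta_i^2\le\eta$. Otherwise, if the cost has not decreased, enlarge $C$ and repeat Step 2.

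As in the analysis of [3], we take $C$ so large that it is never modified (Proposition 2). A *run* is the infinite sequence generated by Steps 1 and 2. Let
$$N(\eta)=\sup_{u^0\in\mathcal U}\#\{i:\delta_i^2>\eta\}.$$
From any initial control, ESSA stops by iteration $N(\eta)+1$.

Write $\nabla J(u)=H_u(\cdot,\mathrm X^u,u,\lambda^u)^\top$. We call $u\in\mathcal U$ an *$\varepsilon$-extremal* of $J$ if
$$\langle\nabla J(u),v-u\rangle\ge-\varepsilon\|v-u\|\qquad\text{for all }v\in\mathcal U,$$
and an *extremal* if $\varepsilon=0$. Since $H$ is convex in $u$, the extremals are exactly the controls satisfying the minimum condition of the PMP almost everywhere.

## IV. Convergence Guarantees for ESSA

We first collect the basic estimates. The descent inequality below is [3, Proposition 5]. We include its proof because the intermediate formulas are needed later.

**Proposition 2.** Step 2 has a unique solution. There is $M_0$, independent of $C$, such that
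$$J(u^i)\le J(u^{i-1})-\xi\delta_i^2,\qquad \xi=2c+r/2-M_0,\tag{5}$$
where $c$ is the smallest eigenvalue of $C$. Moreover, $u^i$ is an $M\delta_i$-extremal.

*Proof.* By strong convexity, the minimiser in (4) is measurable in $t$ and locally Lipschitz in $\mathrm X$ with modulus $M\mu(t)$. The closed-loop field has linear growth and the integrable local Lipschitz modulus $M\mu(t)^2$. Carathéodory's theorem and the method of steps give a unique solution.

For $u,v\in\mathcal U$, let $\Delta x=x^v-x^u$. Then
$$\Delta\dot x=G(t,\mathrm X^u)(v-u)+f(t,\mathrm X^v,v)-f(t,\mathrm X^u,v),$$
and Grönwall's inequality gives
$$\|\Delta x\|_\infty\le M\max_t\Big|\int_{t_0}^tG(s,\mathrm X^u)(v-u)\,ds\Big|\le M\|v-u\|.\tag{6}$$
Subtracting the two equations (3) and shifting the integration variables yields
$$|\lambda^v(t)-\lambda^u(t)|\le M\|v-u\|+M\int_t^T\mu|\lambda^v-\lambda^u|\,ds.$$
Hence $\|\lambda^v-\lambda^u\|_\infty\le M\|v-u\|$.

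Integration by parts and (3) give $\int(\lambda^u)^\top\Delta\dot x=\int H_{\mathrm X}(t,\mathrm X^u,u,\lambda^u)(\mathrm X^v-\mathrm X^u)$. Taylor's formula in $\mathrm X$ then shows that
$$J(v)-J(u)=\int_{t_0}^T\big[H(t,\mathrm X^v,v,\lambda^u)-H(t,\mathrm X^v,u,\lambda^u)\big]dt+O(\|\Delta x\|_\infty^2).\tag{7}$$
In particular, $\langle\nabla J(u),v-u\rangle$ is the directional derivative of $J$.

The minimiser in (4) satisfies, almost everywhere,
$$\big[H_u(t,\mathrm X^i,u^i,\lambda^{i-1})+2(u^i-u^{i-1})^\top C\big](v-u^i)\ge0,\qquad v\in U.\tag{8}$$
Take $v=u^{i-1}(t)$ and use Assumption 2. For the pair $(u^{i-1},u^i)$, the integral in (7) is then at most $-(2c+r/2)\delta_i^2$, which with (6) proves (5). The bracket in (8) differs from $\nabla J(u^i)^\top$ by at most $M\delta_i$ in $L^2$, which proves the last claim. ∎

We call $C$ *admissible* if $\xi>0$, and assume this from now on. Since $J$ is bounded, (5) gives $\delta_i\to0$ and the bound $N(\eta)=O(1/\eta)$ of [3].

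The next result confines the nonconvexity of $J$ to finitely many directions, for arbitrary delays.

**Proposition 3.** There are $\kappa>0$ and a finite-dimensional space $\mathcal P\subset L^2$ of $\mathbb R^m$-valued polynomials, with orthogonal projection $\Pi$, such that for each $z\in\mathcal P$ the functional
$$F_z(u)=J(u)+\tfrac\kappa2\|\Pi u-z\|^2$$
has a unique extremal $S(z)\in\mathcal U$, which is its minimiser. The map $S$ is Lipschitz, and $g(z)=F_z(S(z))$ has the Lipschitz gradient $\nabla g(z)=\kappa(z-\Pi S(z))$. If $u$ is an $\varepsilon$-extremal of $J$ and $z=\Pi u$, then
$$\|u-S(z)\|+\|\nabla g(z)\|\le M\varepsilon,\qquad0\le J(u)-g(z)\le M\varepsilon^2.\tag{9}$$

*Proof.* By (6), (7) and Assumption 2,
$$J(v)\ge J(u)+\langle\nabla J(u),v-u\rangle+\tfrac r2\|v-u\|^2-M\|\Delta x\|_\infty\|v-u\|.$$
The states are uniformly bounded and equicontinuous. The rows of $\mathbf 1_{[t_0,t]}G(\cdot,\mathrm X^u)$, for $t\in[t_0,T]$ and $u\in\mathcal U$, therefore form a relatively compact subset of $L^2$. On this subset, the projections onto polynomials of increasing degree converge uniformly to the identity.

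For any $\epsilon>0$ and a large enough degree, (6) thus gives $\|\Delta x\|_\infty\le M\|\Pi(v-u)\|+\epsilon\|v-u\|$. Take $\epsilon$ small and then $\kappa$ large. Young's inequality yields
$$F_z(v)\ge F_z(u)+\langle\nabla F_z(u),v-u\rangle+\tfrac r4\|v-u\|^2 .$$
So $F_z$ is continuous and strongly convex, and has a unique minimiser $S(z)$. Setting $v=S(z)$ shows that any $\varepsilon$-extremal $u$ of $F_z$ satisfies
$$\|u-S(z)\|\le4\varepsilon/r,\qquad0\le F_z(u)-g(z)\le\varepsilon^2/r.\tag{10}$$

Now $S(z)$ is a $\kappa\|z'-z\|$-extremal of $F_{z'}$. By (10), $S$ is Lipschitz and $g(z')=F_{z'}(S(z))+O(\|z'-z\|^2)$, which gives the formula for $\nabla g$. Finally, if $z=\Pi u$, then $F_z$ and $J$ have the same value and gradient at $u$, so (10) implies (9). ∎

This already strengthens the weak subsequential convergence of [3, Proposition 7].

**Corollary 1.** For arbitrary delays, every run is relatively compact in $L^2$, and all its cluster points are extremals.

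*Proof.* By (9), $u^i-S(\Pi u^i)\to0$ and $\nabla g(\Pi u^i)\to0$. The sequence $\Pi u^i$ is bounded in a finite-dimensional space. Each of its cluster points satisfies $\bar z=\Pi S(\bar z)$, so $S(\bar z)$ is an extremal of $J$. ∎

Termination and convergence are now governed by the function $g$.

**Proposition 4.** Suppose that each critical point $\bar z$ of $g$ admits $\beta>1$ and $M$ such that, near $\bar z$,
$$|g(z)-g(\bar z)|\le M\|\nabla g(z)\|^\beta.\tag{11}$$
Then $N(\eta)=O(\eta^{-\alpha})$ for some $\alpha<1/2$. Every run converges to an extremal $\bar u$, and $|u^i(t)-\bar u(t)|\le M\mu(t)\,i^{-\vartheta}$ almost everywhere, with $\vartheta>0$ and $M$ depending on the run. If $\beta=2$ at all critical points, then $N(\eta)=O(\log(1/\eta))$ and $i^{-\vartheta}$ can be replaced by $e^{-\vartheta i}$.

*Proof.* The critical set of $g$ is closed and lies in the bounded set $\Pi\mathcal U$. Cover it by finitely many neighbourhoods where (11) holds. On the rest of a closed ball containing $\Pi\mathcal U$, the gradient is bounded away from zero. By (9), there are thus a finite set $\mathcal V\subset\mathbb R$ and a common $\beta\in(1,2]$ with
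$$\operatorname{dist}(J(u^i),\mathcal V)\le M\delta_i^\beta$$
along all runs. For the first assertions we may lower $\beta$ so that $\beta<2$.

Consider the indices with $\varepsilon/2<\delta_i\le\varepsilon$, where $\varepsilon\le\operatorname{diam}\mathcal U$. Their costs lie within $M\varepsilon^\beta$ of $\mathcal V$ and, by (5), are at least $\xi\varepsilon^2/4$ apart. So there are at most $M\varepsilon^{\beta-2}$ of them. Summing over dyadic $\varepsilon$ gives the bounds on $N(\eta)$, with $\alpha=1-\beta/2$ when $\beta<2$. It also gives
$$\sum_{i:\,\delta_i\le\varepsilon}\delta_i\le M\varepsilon^{\beta-1}.\tag{12}$$
Hence the run converges in $L^2$, and its limit $\bar u$ is an extremal.

Let $d_i=J(u^i)-J(\bar u)$. For large $i$ we have $d_i\le M\delta_i^\beta$. If $\beta=2$, then $d_i\le M(d_{i-1}-d_i)$, so $d_i$ decays geometrically. If $\beta<2$, the count provides $j\in[i/2,i]$ with $\delta_j\le Mi^{-1/(2-\beta)}$, so $d_i\le d_j\le Mi^{-\beta/(2-\beta)}$. All steps after the $i$-th are at most $(d_i/\xi)^{1/2}$, and (12) gives the claimed rates in $L^2$.

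Finally, put $e^i=u^i-\bar u$. Add (8), tested at $\bar u(t)$, to the variational inequality of $\bar u$, tested at $u^i(t)$. Assumption 2 and the Lipschitz bounds on states and co-states give
$$\Big(1+\frac r{2|C|}\Big)|e^i(t)|_C\le|e^{i-1}(t)|_C+M\mu(t)\big(\|e^i\|+\|e^{i-1}\|\big).\tag{13}$$
Iterating this contraction gives the pointwise rates, after decreasing $\vartheta$ if necessary. ∎

To verify (11), we must control how often an extremal changes its active constraints. The next proposition rests on a switching bound of the type established in [13]. We give a direct proof in the form we need.

**Proposition 5.** Let $V$ be a locally Lipschitz, locally definable vector field on an open subset of a Euclidean space. Suppose that near each point there are analytic fields $V_1,\dots,V_q$ with $V(Y)\in\{V_1(Y),\dots,V_q(Y)\}$. Then the time-one map of $V$ is definable on every closed ball in its domain.

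*Proof.* Fix $Y_*$. We claim that every trajectory $Y$, defined on a sufficiently short open interval $I$ and staying sufficiently near $Y_*$, consists of a bounded number of arcs of the $V_i$.

Say that $Y$ *respects* a graph on $\{1,\dots,q\}$ if $V_i(Y(s))\ne V_j(Y(s))$ for all $s\in I$ whenever $i\ne j$ are nonadjacent. Every trajectory respects the complete graph. We induct on the number of edges. There are finitely many graphs, so the neighbourhood and the bound on the length of $I$ can be chosen for all of them at once.

For each connected component of the graph, consider the times at which $Y'=V_i(Y)$ for some $i$ in that component. These sets are relatively closed, disjoint, and cover $I$. Hence only one component is used, and we may assume that it contains the vertex $1$. If it has no edges, $Y$ is an arc of $V_1$.

Otherwise let $D_0$ list the coordinates of $V_i-V_j$ over the edges of this component. Put $D_{l+1}=(\partial D_l)V_1$ and $y_l=D_l\circ Y$. Connectedness gives $|Y'-V_1(Y)|\le M|y_0|$. The ring of analytic germs is Noetherian, so $|D_p|\le M\sum_{l<p}|D_l|$ near $Y_*$ for some $p\ge1$. Consequently,
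$$|y_l'-y_{l+1}|\le M|y_0|\quad(l<p-1),\qquad|y_{p-1}'|\le M\sum_{l<p}|y_l|.$$
For $s_*,s_*+\sigma\in I$, apply Grönwall's inequality to the functions $\zeta\mapsto\sigma^ly_l(s_*+\zeta\sigma)$ on $[0,1]$. With $a_l=|y_l(s_*)|_\infty/l!$, we obtain
$$\Big|y_0(s_*+\sigma)-\sum_{l<p}y_l(s_*)\frac{\sigma^l}{l!}\Big|\le M|\sigma|\max_{l<p}a_l|\sigma|^l.\tag{14}$$
If all $a_l$ vanish for some $s_*$, then $y_0\equiv0$ and $Y$ is an arc of $V_1$. Assume that this does not happen.

Call an open subinterval *clean* if some coordinate of $y_0$ has no zero in it. For each $l$ and each sign of $\sigma\neq0$, the conditions
$$a_l|\sigma|^l\ge2p\,a_j|\sigma|^j\qquad\text{for all }j\ne l$$
define an interval of values of $\sigma$. When $I$ is short, (14) shows that one coordinate of $y_0(s_*+\sigma)$ has no zero there, namely a coordinate at which $y_l(s_*)$ is largest in modulus. Outside these at most $2p$ intervals, two nonzero terms $a_l|\sigma|^l$ are within a factor $2p$ of each other. So $|\sigma|$ then lies in one of at most $p^2$ exceptional intervals of the form $[\rho,4p^2\rho]$.

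We deduce that the number of disjoint non-clean intervals is bounded. If it exceeds $2^L$, their left endpoints provide $2^L$ points of $I$, no two of which bound a clean interval. Bisect the convex hull of these points. Keep the points in a closed half containing at least half of them, and set aside the extreme point of the other half. Do this $L$ times, and let $s_*$ be a surviving point.

If $\Lambda_j$ is the length of the hull at stage $j$, then $\Lambda_{j+1}\le\Lambda_j/2$. The $j$-th point set aside has distance between $\Lambda_j/2$ and $\Lambda_j$ from $s_*$. The number of these distances that are exceptional is therefore bounded in terms of $p$. For large $L$, two of the points fall in the same one of the $2p$ intervals above. They bound a clean interval, which is a contradiction.

Now let $s_0=\inf I$, and let $s_{j+1}$ be the supremum of those $s$ for which $(s_j,s)$ is clean. A non-clean interval remains non-clean when slightly shrunk. Hence $s_{j+1}>s_j$, since otherwise there would be infinitely many disjoint non-clean intervals. Each $(s_j,s_{j+1})$ is clean, because $y_0$ has finitely many coordinates, whereas $(s_j,s_{j+2})$ is not. So $\sup I$ is reached in a bounded number of steps. On each clean interval, $Y$ respects a graph with one edge fewer. The induction hypothesis proves the claim.

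The graph of the short-time flow near $Y_*$ is thus a finite union over words in $V_1,\dots,V_q$. Each member is described by the existence of durations for the arcs, together with the requirement that $V=V_i$ all along each arc of $V_i$. Local flows of analytic fields are analytic, so this description is definable. The time-one map is locally a finite composition of short-time flows, and compactness finishes the proof. ∎

We can now prove the first main result.

**Theorem 1.** Let Assumptions 1–3 hold, let $C$ be admissible and let $\mathcal O$ be finite. There are $\alpha<1/2$ and $\vartheta>0$ such that $N(\eta)=O(\eta^{-\alpha})$ and every run converges to an extremal $\bar u$, with
$$\|u^i-\bar u\|_\infty=O(i^{-\vartheta}).$$

*Proof.* We show that $g$ is definable on every closed ball.

For $b\in\mathcal P$, put $J_b=J+\langle b,\cdot\rangle$. This modification changes neither (2) nor (3). The extremals of $J_b$ are characterised by $u(t)=v(t,\mathrm X(t),\lambda(t),b)$, where $v$ minimises $H+b(t)^\top u$ over $u\in U$.

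Near $[t_0,T]\times\mathcal K\times\mathbb R^n\times\mathcal P$, the map $v$ is locally Lipschitz by strong convexity. It is locally definable by its definition as a minimiser. It is also locally a selection of finitely many analytic maps. To see this, fix a parameter value and a face of $U$ whose relative interior contains $v$ for parameters arbitrarily close to it. At those parameters, and by continuity at the fixed one, $v$ is a nondegenerate critical point on the affine hull of the face. The analytic implicit function theorem gives one analytic branch for each such face.

Write $\mathcal O=\{s_0<\dots<s_L\}$ and $t_l(s)=s_{l-1}+s(s_l-s_{l-1})$ for $1\le l\le L$. By Proposition 1, each function $t_l(s)\pm h_j$ either equals some $t_{l'}(s)$ or lies outside $[t_0,T]$ for all $s\in(0,1)$. Form a vector $Y(s)$ from:

- the variable $s$ and the constant $b$;
- all the values $x(t_l(s))$ and $\lambda(t_l(s))$;
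- running integrals, starting at zero, whose values at $s=1$ are $J(u)$ and the coordinates of $\Pi u$.

Substitute the feedback $v$ for the control, and the analytic history for delayed states that precede $t_0$. Then (2) and (3) become an ordinary differential equation $Y'=V(Y)$ to which Proposition 5 applies. The extremals of $J_b$ correspond exactly to its solutions on $[0,1]$ that satisfy affine boundary conditions. These prescribe the initial data, $\lambda(T)=0$, and continuity of $x,\lambda$ at each $s_l$.

Fix $R>0$. For $\|b\|\le R$, these solutions stay in a compact subset of the domain of $V$. By the Arzelà-Ascoli theorem, their initial values form a compact set. Cover it by finitely many closed balls in the domain of the time-one map, and impose the boundary conditions. Proposition 5 shows that
$$\{(b,\Pi u,J(u)):\ \|b\|\le R,\ u\text{ is an extremal of }J_b\}$$
is definable.

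By Proposition 3, $u=S(z)$ if and only if $u$ is an extremal of $J_b$ for $b=\kappa(\Pi u-z)$. In that case
$$z=\Pi u-b/\kappa,\qquad g(z)=J(u)+\|b\|^2/(2\kappa).$$
Bounded $z$ gives bounded $b$, so $g$ is definable on every closed ball.

Near any critical point $\bar z$, a $C^1$ subanalytic function satisfies $|g-g(\bar z)|^{\omega}\le M\|\nabla g\|$ for some $\omega\in(0,1)$ [18, Theorem 3.1]. This is (11), so Proposition 4 applies. The data have bounded derivatives on $[t_0,T]\times\mathcal K\times U$, so (13) holds with $\mu\equiv1$ and the convergence is uniform. ∎

For arbitrary delays, the reduction also gives a generic statement, in the spirit of finite-dimensional results on linear perturbations such as [19].

**Corollary 2.** Under Assumptions 1 and 2, with $C$ admissible, the following holds for almost every $b\in\mathcal P$. For the running cost $\ell+b(t)^\top u$, every run converges geometrically in $L^2$, and $N(\eta)=O(\log(1/\eta))$. The constants depend on $b$.

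*Proof.* The perturbation leaves $M_0$, $\Pi$ and $\kappa$ unchanged. Completing the square shows that the new reduced function $g_b$ has gradient $\nabla g(z-b/\kappa)+b$. By Rademacher's theorem and the area formula, for almost every $b$ the Lipschitz map $\nabla g$ has an invertible derivative at every preimage of $-b$. Near each critical point $\bar z$ of $g_b$ we then have $\|z-\bar z\|\le M\|\nabla g_b(z)\|$ and $|g_b(z)-g_b(\bar z)|\le M\|z-\bar z\|^2$. Apply Proposition 4 with $\beta=2$. ∎

## V. Failure of Convergence for Infinite Orbits

Let $\mathcal O$ be infinite. After an affine change of time, which rescales $f$, $\ell$ and $C$, we may take $[t_0,T]=[0,1]$. Put
$$\bar h=\min\{h,1\},\qquad\gamma=\frac1{4k},\qquad(\mathcal Dw)(t)=\sum_{j=1}^k\big(w(t-h_j)+w(t+h_j)\big).$$
Let $w$ be the continuous function on $\mathbb R$ satisfying
$$-\ddot w=1+\gamma\mathcal Dw\ \text{ on }(0,1),\qquad w=0\ \text{ outside }(0,1).\tag{15}$$
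The Dirichlet Green operator is positive and has sup-norm $1/8$. The contraction principle therefore gives a unique solution, and $w\ge0$. Hence $\ddot w\le-1$ on $(0,1)$ and $\dot w(0+)>0>\dot w(1-)$.

The one-sided Taylor series of $w$ converge everywhere, but they disagree at each interior point of the orbit.

**Proposition 6.** At each $s\in(0,1)$, the function $w$ has one-sided derivatives of all orders. Its one-sided Taylor series define entire functions $P_s^-$ and $P_s^+$. Uniformly on $[0,1]$, we have $P_\tau^+\to P_s^-$ as $\tau\uparrow s$ and $P_\tau^+\to P_s^+$ as $\tau\downarrow s$. If $s\in\mathcal O$, then $P_s^-\ne P_s^+$.

*Proof.* Set $w_0=w$, $w_1=\mathbf 1_{(0,1)}\dot w$, $w_2=-\mathbf 1_{(0,1)}(1+\gamma\mathcal Dw)$, and
$$w_{q+2}=-\gamma\mathbf 1_{(0,1)}\mathcal Dw_q,\qquad q\ge1.$$
By induction, $w_q$ has one-sided limits everywhere and, off a finite set depending on $q$, is continuous and equal to $w^{(q)}$. Since $2k\gamma=1/2$, the $w_q$ are bounded uniformly in $q$. Thus $P_s^\pm(t)=\sum_qw_q(s\pm)(t-s)^q/q!$ is entire, and the limits follow by dominated convergence.

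Let $[w_q](s)=w_q(s+)-w_q(s-)$. All jumps vanish outside $[0,1]$. The jump $[w_1]$ is positive at $0$ and $1$ and vanishes elsewhere. On $(0,1)$ we have $[w_{q+2}]=-\gamma\mathcal D[w_q]$.

For $s\in\mathcal O$, let $d(s)$ be the least number of shifts leading from $s$ to $\{0,1\}$ within $[0,1]$. We claim that $(-1)^l[w_{2l+1}](s)$ is zero if $d(s)>l$ and positive if $d(s)=l$. This is true for $l=0$. If $d(s)\ge l+1$, all neighbours $s\pm h_j\in[0,1]$ have $d\ge l$, and one of them has $d=l$ exactly when $d(s)=l+1$. The jump recursion then gives the claim for $l+1$. So some derivative jumps at every point of $\mathcal O$. ∎

For $\tau\in(0,1)$ and an entire function $P$, define
$$b_\theta(t)=\theta(t-\tau)-(t-\tau)^2,\qquad\bar A(\theta)=\int_0^1(b_\theta)_+(w-P)^2dt,\qquad\bar E(\theta)=\bar A(\theta)+\bar A(-\theta).$$
For $\theta>0$, the weight $(b_\theta)_+$ is supported in $[\tau,\tau+\theta]$, and $(b_{-\theta})_+$ in $[\tau-\theta,\tau]$. The function $\bar E$ is continuous and nondecreasing for $\theta\ge0$, with $\bar E(0)=0$.

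**Proposition 7.** There are $\tau\in(0,\bar h)$ and an entire $P$ such that $\bar E(\theta)>0$ for all $\theta>0$ and
$$\liminf_{\theta\downarrow0}\frac{\bar A(\theta)}{\bar E(\theta)}=0,\qquad\limsup_{\theta\downarrow0}\frac{\bar A(\theta)}{\bar E(\theta)}=1.$$

*Proof.* Subtracting multiples of $h$ shows that $\mathcal O\cap(0,\bar h)$ is infinite. Remove from it the finitely many exceptional points of Proposition 1. Every point of the remaining set $\mathcal O'$ is accumulated by $\mathcal O'$ from both sides.

Let $s\in\mathcal O'$. By Taylor's theorem and Proposition 6, $w-P_s^-$ vanishes at $s$ to infinite order from the left and to finite order from the right. For $(\tau,P)=(s,P_s^-)$, the ratio $\bar A/\bar E$ therefore tends to $1$ as $\theta\downarrow0$. Symmetrically, it tends to $0$ for $(s,P_s^+)$.

We construct nested compact intervals $I_l\subset(0,\bar h)$ whose interiors meet $\mathcal O'$. Given $I_{l-1}$, choose $s\in\mathcal O'$ in its interior. For even $l$, choose $\theta_l\in(0,1/l)$ such that the pair $(s,P_s^-)$ gives
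$$\bar E(\theta_l)>0,\qquad \bar A(\theta_l)/\bar E(\theta_l)>1-1/l.$$
By Proposition 6, these strict inequalities persist for $(\tau,P_\tau^+)$ when $\tau$ is slightly to the left of $s$. Choose $I_l\subset I_{l-1}$ consisting of such $\tau$, with interior meeting $\mathcal O'$. For odd $l$, work to the right of $s$ and make the ratio smaller than $1/l$.

Take $\tau\in\bigcap_lI_l$ and $P=P_\tau^+$. The two limits follow, and monotonicity gives positivity of $\bar E$. ∎

We now turn this oscillating ratio into a valley that ESSA has to follow.

**Theorem 2.** Let the delays and the horizon have an infinite orbit. There is a problem with $n=8$, $m=5$, a box $U$, autonomous polynomial $f,\ell$, an entire history and $H_{uu}=2I$, satisfying Assumptions 1–3 in the sense of Remark 1, with the following property. For every admissible $C$, there is a nonempty relatively open set of initial controls in $\mathcal U$ whose runs do not converge weakly in $L^2$, although $J(u^i)\to\min J$.

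*Proof.* **The problem.** Take $\tau,P$ from Proposition 7. Write $u=(u_1,u_2,u_3,u_+,u_-)$, where the signs are labels, and let
$$U=[-\|\dot w\|_\infty,\|\dot w\|_\infty]\times[0,\min\{\tau,\bar h-\tau\}]\times[0,1]^3.$$
With $\rho(t)=(x_1(t)-x_8(t-h))^2$, where subscripts now denote coordinates, consider
$$\begin{gathered}\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=u_3,\quad\dot x_4=x_7(u_+-u_-),\\ \dot x_5=\rho u_+,\quad\dot x_6=\rho u_-,\quad\dot x_7=1,\quad\dot x_8=0.\end{gathered}$$
The histories are $\phi_7(t)=t-\tau$ and $\phi_8(t)=P(t+h)$, and zero for the other coordinates. The states are uniformly bounded, $x_7(t)=t-\tau$, and $\rho=(x_1-P)^2$ on $[0,\bar h]$.

Introduce the following smooth functionals, which are Lipschitz on $\mathcal U$:
$$\theta=x_2(1),\quad y=x_3(1),\quad A=x_5(1),\quad E=x_5(1)+x_6(1),\quad Z=yE-A.$$
They satisfy $0\le A\le E$. With $\tilde x=x_1-w$, put
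$$\begin{aligned}Q_1&=\int_0^1\Big(\dot{\tilde x}(t)^2-2\gamma\sum_{j=1}^k\tilde x(t)\tilde x(t-h_j)\Big)dt,\\ Q&=Q_1+\|u_2-\theta\|^2+\|u_3-y\|^2+\sum_\pm\Big(\int_0^1(u_\pm^2-2u_\pm b_{\pm\theta})\,dt+\frac{\theta^5}{30}\Big),\end{aligned}$$
and define
$$J=Q+Z^2+E^8.\tag{16}$$

The function $w$ does not enter the data, except through constants. Indeed, integration by parts and (15) give
$$Q_1=\int_0^1\Big(u_1^2-2\dot w(1-)u_1-2x_1-2\gamma x_1\sum_{j=1}^kx_1(\cdot-h_j)\Big)dt+\text{const},$$
while
$$Q-Q_1=\int_0^1\Big(u_2^2+u_3^2+\sum_\pm(u_\pm^2+2x_7^2u_\pm)\Big)dt-\theta^2-y^2-2\theta x_4(1)+\frac{\theta^5}{15}.$$
By Remark 1, $J$ has the form (1), where $\ell$ is an autonomous polynomial equal to $|u|^2$ plus a term affine in $u$.

Consider the controls
$$\hat u(\theta,y)=\big(\dot w,\ \theta,\ y,\ (b_\theta)_+,\ (b_{-\theta})_+\big)\in\mathcal U,$$
which depend on $(\theta,y)$ in a Lipschitz way. At $\hat u(\theta,y)$ we have $Q=0$, $A=\bar A(\theta)$ and $E=\bar E(\theta)$. Poincaré's inequality gives $Q_1\ge\frac12\|u_1-\dot w\|^2$. Also $\int(b_{\pm\theta})_+^2=\theta^5/30$ and $u_\pm\ge0$. With $\theta,y$ evaluated at $u$, it follows that
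$$Q(u)\ge\tfrac12\|u-\hat u(\theta,y)\|^2.\tag{17}$$
In particular $\min J=0$, attained at $\hat u(0,y)$.

**A gradient estimate.** We claim that every $\varepsilon$-extremal with $0<E\le1$ satisfies
$$|Z|\le\frac{\varepsilon}{2E},\qquad J\le M\Big(\frac{\varepsilon^2}{E^2}+E^8\Big).\tag{18}$$
The part of $J$ depending on $u_3$ is $B=\|u_3-y\|^2+Z^2$. It is a quadratic form in $u_3-A/E$, and $B\ge E^2\|u_3-A/E\|^2$. Moving $u_3$ towards the feasible constant $A/E$ gives $2B\le\varepsilon\sqrt B/E$. This proves the first inequality.

On the segment from $u$ to $\hat u(\theta,y)$, the values $\theta,y$ are constant and $Q$ is convex. Its derivative at $u$ along this segment is thus at most $-Q$. Using (17), we get
$$Q\le\big(\varepsilon+M|Z|+ME^7\big)\sqrt{2Q}.$$
Together with the bound on $Z$, this proves (18).

**No extremal has $0<E\le1$.** At such an extremal, $Z=0$ by (18). Stationarity in $u_\pm$ gives $u_\pm=(b_{\pm\theta}-4E^7\rho)_+$. Hence $u_\pm\le(b_{\pm\theta})_+$, strictly wherever $\rho u_\pm>0$. Since $E>0$, this happens on a set of positive measure for at least one sign, and so $\theta>0$.

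Since $\int(b_{\pm\theta})_+|t-\tau|\,dt=\theta^4/12$, the derivative of $J$ as $u_2$ moves towards $0$ equals
$$-2\|u_2-\theta\|^2-2\theta\sum_\pm\int_0^1\big((b_{\pm\theta})_+-u_\pm\big)|t-\tau|\,dt.$$
This is negative, contradicting extremality.

**An invariant open set.** For small $\nu>0$, let
$$\mathcal W=\{u\in\mathcal U:\ J<E^6,\ J<\nu\}.$$
This set is relatively open, and $0<E<\nu^{1/8}$ on it. For small $\theta>0$ it contains $\hat u(\theta,\bar A(\theta)/\bar E(\theta))$, whose cost is $\bar E(\theta)^8$.

Use a subscript $i$ for values of the functionals at $u^i$. Suppose that $u^{i-1}\in\mathcal W$, and put $e=E_{i-1}$. By (5),
$$\delta_i\le Me^3,\qquad|E_i-e|\le M\delta_i.$$
For small $\nu$, this gives $e^6/2\le E_i^6\le2e^6$ and $E_i^6\ge e^6-Me^5\delta_i$.

If $J_i<e^6/2$, then $J_i<E_i^6$. Otherwise, (18) with $\varepsilon=M\delta_i$ gives $e^6\le M(\delta_i^2/e^2+e^8)$. For small $\nu$ we obtain $\delta_i\ge c_1e^4$, with $c_1>0$ independent of $e$. Therefore
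$$J_i<e^6-\xi c_1e^4\delta_i\le e^6-Me^5\delta_i\le E_i^6,$$
again for small $\nu$. Since the cost does not increase, $u^i\in\mathcal W$ in both cases.

**Nonconvergence.** Let $u^0\in\mathcal W$. By Corollary 1, the run is relatively compact and its cluster points are extremals. They have $E\le1$, hence $E=0$. Thus $E_i\to0$ and $J_i\to0$. From $J_i<E_i^6$, (5) and (17), we get
$$\|u^i-\hat u(\theta_i,y_i)\|+\delta_{i+1}\le ME_i^3,\qquad|y_i-A_i/E_i|\le E_i^2.\tag{19}$$
In particular $|E_i-\bar E(\theta_i)|\le ME_i^3$. For small $\nu$, the numbers $\bar E(\theta_i)$ are therefore positive and tend to zero. So $\theta_i>0$ and $\theta_i\to0$.

Given $\theta_*\in(0,\theta_0)$, let $i$ be the first index with $\theta_{i+1}\le\theta_*$. Then $|\theta_i-\theta_*|\le\delta_{i+1}$, and $i\to\infty$ as $\theta_*\downarrow0$. By (19),
$$|A_i-\bar A(\theta_*)|+|E_i-\bar E(\theta_*)|\le ME_i^3,\qquad\text{hence}\qquad\Big|y_i-\frac{\bar A(\theta_*)}{\bar E(\theta_*)}\Big|\le ME_i^2.$$
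By Proposition 7, the sequence $y_i=\int_0^1u_3^i\,dt$ has both $0$ and $1$ as cluster points. Thus $u^i$ has no weak limit. ∎

The two theorems combine into an exact criterion.

**Corollary 3.** Fix the delays and the horizon. Consider all problems, in all dimensions, that satisfy Assumptions 1–3, with all admissible penalties. The following are equivalent:

1. The orbit $\mathcal O$ is finite.
2. Every run converges in $L^\infty$.
3. Every run converges weakly in $L^2$.
4. For each problem and penalty, $N(\eta)=O(\eta^{-\alpha})$ for some $\alpha<1/2$.

For two delays, they hold if and only if $h_1/h_2\in\mathbb Q$ or $T-t_0<h_1+h_2$.

*Proof.* By Theorem 1, statement 1 implies 2 and 4. Statement 2 implies 3. So does statement 4, since dyadic summation gives $\sum_i\delta_i<\infty$. By Theorem 2, statement 3 implies 1. The last assertion follows from Proposition 1. ∎

## VI. Consequences for Delayed Epidemics

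The SIRV model of [3, Section V] has an incubation delay $h_1$ and a vaccination delay $h_2$. Its controls are an intervention level $u\in[0,u_{\max}]$ and a vaccination rate $v\in[0,v_{\max}]$. Its cost is
$$\tfrac12I(T)^2+\int_{t_0}^T\big(w_II+w_uu^2+w_vv^2\big)dt,\qquad w_u,w_v>0.$$
The dynamics are polynomial and affine in $(u,v)$, and each monomial contains at most one undelayed state. On each interval of the method of steps, the system is therefore affine in the current state with uniformly bounded coefficients. The states are uniformly bounded, so Remark 1 applies. Assumptions 1–3 hold, with $r=2\min\{w_u,w_v\}$, for any constant or analytic history.

For the delays $h_1=5$ and $h_2=7$ used in [3], or any other commensurate pair, Theorem 1 applies on every horizon. With an admissible penalty, the whole sequence of intervention and vaccination plans converges uniformly, from any initial plan, to one that satisfies the PMP. For incommensurate delays, Corollaries 1 and 2 remain available. Theorem 2 does not assert nonconvergence for this particular model. It shows that, when the orbit is infinite, a convergence proof must use more than Assumptions 1–3.

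## VII. Conclusions

For analytic problems with a polytopic control set, a Hamiltonian strongly convex in the control and an admissible penalty, ESSA is guaranteed to converge exactly when the orbit of the endpoints under the delays is finite. In that case the subsequential guarantees of [3] become uniform convergence of the whole sequence, and the termination exponent falls from $1$ to below $1/2$. Our results concern the continuous-time iteration and do not cover a merely semidefinite $H_{uu}$. For infinite orbits, we leave open the worst-case termination exponent, and whether nonconvergence can occur with polynomial data and a constant history.
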